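# Sharp Bounds on Certification from Examples for Overparametrized Circuits and Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certificate is a set of labeled examples that rules out every incorrect hypothesis in a class. Back de Luca and Fountoulakis showed that one spare threshold gate, or one spare attention head with six residual coordinates, forces an exact certificate of any target to contain all $2^n$ inputs. Their bound falls to order $2^n/R$ when $R$ mistakes are tolerated. We strengthen both theorems. One spare gate forces $\Omega(2^n\min\{1,n/R\})$ examples. Two spare gates force $(1-o(1))2^n$ examples even when $o(n^2)$ mistakes are tolerated. When at least two gates, and a constant fraction of all gates, are spare, we prove matching upper and lower bounds for every target, every depth $d\ge2$ and every $1\le R\le 2^{0.99n}$. For Transformers, one head and one coordinate suffice, and neither can be dropped.

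## 1 Introduction

Networks trained on algorithmic tasks are usually checked by running them on examples. What such a test can guarantee depends on the other functions that the architecture can compute. Back de Luca and Fountoulakis [1] showed that this dependence is severe. Every function computed by $s$ threshold gates of depth $d\ge2$ needs all $2^n$ examples to be certified against circuits with $s+1$ gates. They proved the same for Transformers enlarged by one head and six residual coordinates.

The value $2^n$ cannot be increased, but two questions remain. The first is whether it survives a tolerance for error. The hypotheses behind it each err on a single input, and with $R$ mistakes allowed, the lower bound of [1, Proposition 4.2] is below $2^n/R$. The second is how much overparametrization a Transformer actually needs.

**Contributions.**

1. We show that the circuit lower bound tolerates many mistakes, for every target.

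   (a) One extra gate at the same depth forces $\Omega(2^n\min\{1,n/R\})$ examples (Theorem 4.1). This improves on [1] by a factor of order $\min\{R,n\}$. For polynomial weights it is optimal up to a factor $O(\log n)$.

   (b) With $k\ge2$ extra gates, a certificate can omit at most a fraction $2^{-\Omega(\min\{n,\Lambda/R\})}$ of the domain, where $\Lambda=kn^2$ at depth two and $\Lambda=kn(n+k)$ at larger depths (Theorem 4.2). For two gates this improves on [1] by a factor of order $\min\{R,n^2\}$. If $s=O(k)$, the exponent is optimal up to a constant for every target.

2. We reduce the Transformer overhead from six residual coordinates to one. We also prove that the statement fails without the coordinate and fails without the head (Theorem 4.3).

## 2 Related work

Exact certificates are the teaching sets of Goldman and Kearns [2] and Shinohara and Miyano [3]. Servedio [4] proved exponential lower bounds for worst-case monotone circuits. For a single threshold gate, the average certificate size is $\Theta(n)$; see Anthony [5]. The closest work is [1], whose lower bounds hold for every target. We reuse its output override, its halving lemma, and its use of hard attention and saturating arithmetic.

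An approximate certificate is an $\varepsilon$-net for the error sets of a class. Alon [6] and Pach and Tardos [7] derived lower bounds for nets from statements about dense sets, and we follow that pattern. Our upper bounds rest on the standard Occam argument [8].

The geometry is related to exact hyperplane covers. Aaronson et al. [9] showed that the number of hyperplanes needed to cover a worst-case subset of the cube exactly lies between order $2^n/n^2$ and order $2^n/n$. Their upper bound uses Hamming spheres, as does one case of Theorem 4.1. A recent preprint [10] proves the bound $O(2^n/n^2)$, using the Sauer–Shelah lemma to find large hyperplane sections. It follows that a set of constant density contains a section with $\Omega(n^2)$ points, and we claim no novelty for that fact or for the Sauer–Shelah step. Proposition B.1 proves the density-dependent version that we need. It also gives a two-layer construction, which gains a factor of order $k/n$ over $k$ sections when $k\gg n$. That construction stores a table in the weights, an idea from the threshold-circuit synthesis of Nechiporuk and Lupanov [11].

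## 3 Preliminaries and notation

The domain is $\mathcal X=\{0,1\}^n$, and $\log$ has base two. For $\pi\in\{0,1\}^t$, the *block* $B_\pi$ is the set of inputs whose first $t$ bits equal $\pi$.

**Circuit classes.** A threshold gate computes $\mathbf 1[\sum_i w_iz_i\ge\theta]$ with integer $w_i,\theta$, and may read both inputs and earlier gates. The class $\mathrm{TC}^0_{d,s}$ contains the functions computed with depth at most $d$ and at most $s\ge1$ gates. In $\mathrm{TC}^0_{d,s,W}$, all weights and thresholds have magnitude at most $W\ge1$. We put
$$\Lambda_2(k)=kn^2,\qquad \Lambda_d(k)=kn(n+k)\quad(d\ge3).$$
Lemma B.1 shows that $\log|\mathrm{TC}^0_{d,k}|\le3\Lambda_d(k)$.

**Certificates.** Let $f\in\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A set $S\subseteq\mathcal X$ is an *$R$-certificate* for $f$ in $\mathcal H$ if every $h\in\mathcal H$ that agrees with $f$ on $S$ differs from $f$ on at most $R$ inputs. The least size of such a set is $\operatorname{cert}_R(f,\mathcal H)$. We write $\operatorname{cert}=\operatorname{cert}_0$. Relative tolerance $\varepsilon$ is the case $R=\varepsilon2^n$.

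## 4 Certification hardness from overparametrization

### 4.1 Proof idea: triggers fitted to the certificate

A *deceiver* is a hypothesis that agrees with the target on the sample but makes too many mistakes elsewhere. The deceivers in [1] are supported on a fixed partition into blocks. We instead look at the sample first, and then find a large set outside it that a few gates can recognize.

Call $T\subseteq\mathcal X$ a *$(k,e)$-trigger* if its indicator is an integer linear combination of the gate outputs of a threshold circuit with at most $k$ gates and depth at most $e$.

**Proposition 4.1 (Trigger principle).** *Let $d\ge2$ and $f\in\mathrm{TC}^0_{d,s}$, and let $S$ be an $R$-certificate for $f$ in $\mathrm{TC}^0_{d,s+k}$. Every $(k,d-1)$-trigger disjoint from $S$ has at most $2R$ points.*

The proof, in Appendix A.1, is the override of [1]. The main work is to find large triggers inside an arbitrary set.

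### 4.2 Circuit classes

We begin with a single extra gate.

**Theorem 4.1 (One-gate hardness with mistakes allowed).** *Let $d\ge2$, $n\ge8$ and $f\in\mathrm{TC}^0_{d,s,W}$.*

*(i) Put $W'=n^3+(n+s)W$. For $1\le R<2^{n-3}$,*
$$\operatorname{cert}_R(f,\mathrm{TC}^0_{d,s+1})\ \ge\ \operatorname{cert}_R(f,\mathrm{TC}^0_{d,s+1,W'})\ \ge\ 2^n\min\Big\{\frac14,\frac{n}{64R}\Big\}.$$
*If $s=O(1)$ and $W=n^{O(1)}$, the middle term is $O(2^nn\log n/R)$.*

*(ii) There is an absolute $c>0$ such that, for all large $n$ and all $R\ge1$,*
$$\operatorname{cert}_R(f,\mathrm{TC}^0_{d+1,s+1})\ \ge\ 2^n\Big(1-(n+s)W\,2^{-c\min\{n,\,n^2/R\}}\Big).$$

The lower bound in (i) does not involve $W$, so it holds for every $f\in\mathrm{TC}^0_{d,s}$. For fixed relative tolerance $\varepsilon<1/8$ it is $\Omega(n/\varepsilon)$, whereas the bound in [1] does not grow with $n$. For polynomial $s$ and $W$, part (ii) gives $(1-o(1))2^n$ whenever $R=o(n^2/\log n)$.

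*Proof sketch.* Partition the cube into blocks. If the sample is large, we use so many blocks that most contain no example. Some empty block then has $\Omega(n)$ empty neighbors, and their union with it is a halfspace. If the sample is small, we find a block with at most $n/4$ examples and cut it by a hyperplane through all of them. For (ii), we find a large hyperplane section within one level set of the output gate. The output gate can then test one of the two inequalities that define the section. See Appendix B.4. ∎

From two extra gates on, the bounds match.

**Theorem 4.2 (Sharp hardness with two or more gates).** *For each $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge2$, $2\le k\le2^{\gamma n/40}$ and $1\le R\le2^{(1-\gamma)n}$. For every $s$ and every $f\in\mathrm{TC}^0_{d,s}$,*
$$\operatorname{cert}_R(f,\mathrm{TC}^0_{d,s+k})=2^n(1-2^{-\kappa}),$$
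*where*
$$c\min\Big\{n,\frac{\Lambda_d(k)}R\Big\}\ \le\ \kappa\ \le\ \min\Big\{n,\frac{6\Lambda_d(s+k)}R\Big\}.$$
*In particular, if $s=O(k)$, then $\kappa=\Theta(\min\{n,\Lambda_d(k)/R\})$ and*
$$\operatorname{cert}_R(f,\mathrm{TC}^0_{d,s+k})=\Theta\big(2^n\min\{1,\Lambda_d(k)/R\}\big).$$

With two extra gates, a certificate that tolerates $O(n)$ mistakes can therefore skip only an exponentially small fraction of the inputs. One that tolerates $o(n^2)$ mistakes can skip only a vanishing fraction. The extra gates are responsible for this: by Lemmas A.1 and B.1, some $f\in\mathrm{TC}^0_{d,s}$ has an exact certificate of size at most $3\Lambda_d(s)$ in its own class.

*Proof sketch.* Suppose the omitted inputs have density $2^{-\kappa}$ with $\kappa\ge1$. They contain a product $Y\times Z$, where $Y$ is a hyperplane section with $\Omega(n/\kappa)$ points and $|Z|\ge2^{n/2}$. The set $Z$ shatters $\Omega(n)$ coordinates, which we use as addresses into a table of its points. This lets $k$ gates recognize $Y\times Z'$ for a subset $Z'$ of size $\Omega(\Lambda_d(k)/n)$. Proposition 4.1 gives $R=\Omega(\Lambda_d(k)/\kappa)$. For $\kappa<1$ we run the argument on blocks. A random certificate gives the upper bound. See Appendix B.3. ∎

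At depth two, the lower bound has the right form even when $s$ is much larger than $k$.

**Proposition 4.2 (Tightness for large circuits).** *For all integers $s_0,k,R\ge1$ there are $s\in[s_0,2s_0)$ and $f\in\mathrm{TC}^0_{2,s}$ with*
$$\operatorname{cert}_R(f,\mathrm{TC}^0_{2,s+k})\le2^n\big(1-2^{-6kn^2/R}\big)+s_0R+1.$$

### 4.3 Transformers

We use the model of [1], recalled in Appendix C.1. It consists of finite-precision Transformers with projected pre-norm, averaging hard attention and a token–position embedding table. Let $\mathcal T_{\mathsf A}$ be the class computed by architecture $\mathsf A$ at input length $n$ and precision $p\ge p_0$, where $p_0$ is an absolute constant.

**Theorem 4.3 (Minimal Transformer overparametrization).**

*(i) Every architecture $\mathsf A$ has an extension $\mathsf A^+$ by one residual coordinate and one final-layer head, whose dimensions are at most four, such that*
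$$\operatorname{cert}(f,\mathcal T_{\mathsf A^+})=2^n\qquad\text{for all }f\in\mathcal T_{\mathsf A}.$$

*Now let $p=O(\log n)$.*

*(ii) Consider any extension rule $\mathsf A\mapsto\mathsf A'$ with $\mathcal T_{\mathsf A}\subseteq\mathcal T_{\mathsf A'}$ that keeps the residual width and adds a bounded number of heads, layers or feedforward units, each of bounded size. There are an architecture $\mathsf A$ with $O(n)$ parameters and $f\in\mathcal T_{\mathsf A}$ with $\operatorname{cert}(f,\mathcal T_{\mathsf A'})\le n^{O(1)}$.*

*(iii) There are a one-layer, one-head architecture $\mathsf A$ and $f\in\mathcal T_{\mathsf A}$ with a certificate of size $n^{O(1)}$ that stays valid however much the residual and feedforward widths are increased.*

In all three parts the architecture may depend on $n$.

*Proof sketch.* The new coordinate records whether each position matches a chosen pattern, and the new head tests whether all positions match. In [1], further coordinates carry the answer to the readout. Here the head uses saturation to erase the original residual state and replace it by a state with the desired label.

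For (ii), we apply the rule $n$ times. Each step adds only $O(\log n)$ bits of description, and a halving argument along the resulting chain of classes finds a step with an easy target. For (iii), the output of a single head is so short that only $2^{\mathrm{poly}(n)}$ functions arise over all widths together. See Appendix C. ∎

## 5 Conclusion and future work

Tolerating mistakes helps less than the block construction suggests. Against two spare gates, every target needs almost the whole domain until the tolerance reaches order $n^2$. For Transformers, one head and one coordinate already force the whole domain, and both are needed.

Two gaps remain. Theorem 4.2 does not cover relative tolerances $2^{-o(n)}$, where our lower bound is that of Theorem 4.1(i). Also, for one extra gate at the same depth with unbounded weights, we do not know whether the factor $n$ in that bound can be raised towards $n^2$.

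## A Generic certification tools

### A.1 Trigger principle

*Proof of Proposition 4.1.* Write the output gate as $f=\mathbf 1[L\ge0]$, where $L$ is an integer affine form in the inputs and the other gates. Put $M=1+\max_x|L(x)|$. For a $(k,d-1)$-trigger $T$, the two functions
$$\mathbf 1[L+M\mathbf 1_T\ge0],\qquad \mathbf 1[L-M\mathbf 1_T\ge0]$$
lie in $\mathrm{TC}^0_{d,s+k}$. They equal $f$ outside $T$, and they equal $1$ and $0$ respectively on $T$. One of them makes at least $|T|/2$ mistakes. If $T\cap S=\varnothing$, both agree with $f$ on $S$, so $|T|/2\le R$. ∎

### A.2 Upper bounds in finite classes

**Lemma A.1 ([1, Lemma A.1]).** *Every finite nonempty class $\mathcal H$ contains an $f$ with $\operatorname{cert}(f,\mathcal H)\le\lceil\log|\mathcal H|\rceil$.*

**Lemma A.2 (Random certificates).** *For $f\in\mathcal H$ and $R\ge1$,*
$$\operatorname{cert}_R(f,\mathcal H)\le2^n-\lfloor2^n|\mathcal H|^{-1/R}\rfloor\le1+2^n\ln|\mathcal H|/R.$$

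*Proof.* Omit a uniformly random set $U$ of size $u=\lfloor2^n|\mathcal H|^{-1/R}\rfloor$. A fixed set with more than $R$ points lies in $U$ with probability at most $(u/2^n)^R\le1/|\mathcal H|$. Fewer than $|\mathcal H|$ error sets are this large, so some $U$ contains none of them. The second inequality follows from $1-e^{-x}\le x$. ∎

**Lemma A.3 (Chains of classes).** *Let $\varnothing\ne\mathcal H_0\subseteq\dots\subseteq\mathcal H_J$ with $J\ge1$, and put $N=|\mathcal H_J|$.*

*(a) For any $f_0\in\mathcal H_0$ and $R\ge0$, there are $j<J$ and $f\in\mathcal H_j$ with*
$$\operatorname{cert}_R(f,\mathcal H_{j+1})\le\operatorname{cert}_{JR}(f_0,\mathcal H_J)+JR.$$

*(b) There are $j<J$ and $f\in\mathcal H_j$ with $\operatorname{cert}(f,\mathcal H_{j+1})\le J+N^{1/J}\ln N$.*

*Proof.* (a) Let $S$ be a smallest $JR$-certificate for $f_0$ in $\mathcal H_J$. Let $e_j$ be the largest Hamming distance from $f_0$ of a member of $\mathcal H_j$ that agrees with $f_0$ on $S$. Since $0\le e_0\le\dots\le e_J\le JR$, some $j<J$ has $e_{j+1}-e_j\le R$.

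Take $f\in\mathcal H_j$ attaining $e_j$, and let $\Delta$ be the set where $f\ne f_0$. Suppose $g\in\mathcal H_{j+1}$ agrees with $f$ on $S\cup\Delta$. Then $g$ agrees with $f_0$ on $S$, and
$$e_j+\operatorname{dist}(g,f)=\operatorname{dist}(g,f_0)\le e_{j+1}.$$
So $S\cup\Delta$ is an $R$-certificate for $f$, and $|\Delta|\le JR$.

(b) Assume $N>1$ and put $\delta=N^{-1/J}$. We maintain a labeled sample, the set $V\subseteq\mathcal H_J$ of hypotheses consistent with it, an index $j$ and a function $f\in V\cap\mathcal H_j$. Start with the empty sample, $j=0$ and any $f\in\mathcal H_0$. Repeat the first of these steps that applies.

1. If at least $\delta|V|$ members of $V$ differ from $f$ at some input $x$, add the example $(x,f(x))$.
2. If some $g\in V\cap\mathcal H_{j+1}$ differs from $f$ at some $x$, add $(x,g(x))$, replace $f$ by $g$, and increase $j$ by one.

The set $V$ always contains $f$. Step 1 multiplies $|V|$ by at most $1-\delta$, so it occurs at most $\delta^{-1}\ln N$ times. Step 2 is used only when step 1 does not apply, so it multiplies $|V|$ by less than $\delta$. As $\delta^JN=1$, it occurs fewer than $J$ times. The process therefore stops with $j<J$ and $V\cap\mathcal H_{j+1}=\{f\}$. ∎

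## B Circuit constructions and proofs

### B.1 Counting circuits

**Lemma B.1.** *For $d\ge2$, $\log|\mathrm{TC}^0_{d,s}|\le3\Lambda_d(s)$.*

*Proof.* A set of at most $N\ge2$ points in $\mathbb R^D$ has at most $2\sum_{i\le D}\binom{N-1}i\le N^{D+1}$ threshold labelings [12]. Order the gates topologically. Once the earlier gates are fixed, a gate that reads $D$ signals sees at most $2^n$ vectors, so it computes one of at most $2^{n(D+1)}$ functions of $x$. In general $D+1\le n+s$, which gives the bound $sn(n+s)$. At depth two, every gate except the output has $D=n$, which gives $(s-1)n(n+1)+n(n+s)\le3sn^2$. ∎

### B.2 Large triggers in dense sets

We use a standard fact about exact threshold gates [13]. A finite system of integer affine equations in Boolean signals is equivalent to a single such equation. Indeed, $E_1=E_2=0$ is equivalent to $E_1+CE_2=0$ for an integer $C>\max|E_1|$. Moreover,
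$$\mathbf 1[E=0]=\mathbf 1[E\ge0]-\mathbf 1[E\ge1].\tag{1}$$

An *$r$-star* is a set $Y=\{u+v_1,\dots,u+v_r\}\subseteq\{0,1\}^m$, where $u\in\{0,1\}^m$ and the $v_i$ are nonzero with disjoint supports.

**Lemma B.2.** *Every star is the solution set in $\{0,1\}^m$ of a system of integer affine equations.*

*Proof.* Pick $j_i$ in the support of $v_i$ and put $\lambda_i(y)=|y_{j_i}-u_{j_i}|$. On the cube this is an affine function with values in $\{0,1\}$. The solutions of $\sum_i\lambda_i(y)=1$ and $y=u+\sum_i\lambda_i(y)v_i$ are exactly the points $u+v_i$. ∎

**Lemma B.3 (A star times a large set).** *Let $3\le\ell\le t/10$ with $\ell$ an integer, and put $r=\lfloor t/(10\ell)\rfloor$ and $m=2r\ell$. Every $U\subseteq\{0,1\}^t$ with $|U|\ge2^{t-\ell+2}$ contains a product $Y\times Z$, where $Y\subseteq\{0,1\}^m$ is an $r$-star and $|Z|\ge2^{t/2}$.*

*Proof.* Split the first $m$ coordinates into $2r$ groups of size $\ell$. Call a point of $U$ *isolated* in a group if no other point of $U$ agrees with it outside that group. At most $2^{t-\ell}\le|U|/4$ points are isolated in a given group. An average point is thus isolated in at most $r/2$ groups, and at least half of the points are isolated in at most $r$ groups.

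For each such point $(u,z)$, choose nonzero vectors $v_1,\dots,v_r$, supported on distinct groups, with $(u+v_i,z)\in U$ for all $i$. The pair $(u,u+\sum_iv_i)\in\{0,1\}^{2m}$ determines $u$ and the set of the $v_i$. Some pair is shared by at least
$$|U|\,2^{-2m-1}\ge2^{t-5r\ell}\ge2^{t/2}$$
points. These points have the same $u$, so their $z$-parts are distinct. Let $Z$ be the set of these parts and let $Y$ be the common star. ∎

**Proposition B.1 (Large triggers).** *Let $\gamma\in(0,1)$ and $\beta=\gamma^2/4800$. Let $d,t,\ell,k$ be integers with $d\ge2$, $\gamma n\le t\le n$, $3\le\ell\le t/10$ and $2\le k\le2^{\gamma n/40}$. If $U\subseteq\{0,1\}^t$ has $|U|\ge2^{t-\ell+2}$, then some $(k,d-1)$-trigger is a union of at least $\beta\Lambda_d(k)/\ell$ blocks $B_\pi$ with $\pi\in U$. For $k=2$, the trigger is the zero set of one integer affine function of the inputs.*

*Proof.* Take $Y$, $Z$ and $r$ from Lemma B.3, and write the first $t$ input bits as $(y,z)$.

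**Step 1: addresses.** The Sauer–Shelah lemma [14] states that a subset of $\{0,1\}^N$ with more than $\sum_{i\le D}\binom Ni$ points realizes every pattern on some $D+1$ coordinates. The entropy bound gives $\sum_{i\le t/10}\binom ti\le2^{0.47t}<|Z|$. So $Z$ realizes every pattern on $J_1\cup J_2$ for some disjoint sets $J_1,J_2$ of size $w=\lfloor t/20\rfloor$. Since $w\ge t/40\ge\gamma n/40$, we have $k\le2^w$.

**Step 2: selectors.** We choose integers $K,Q$, distinct patterns $\phi_1,\dots,\phi_Q$ on $J_2$, and Boolean functions $q_1,\dots,q_Q$ of $z_{J_2}$ with $q_j(\phi_{j'})=\mathbf 1[j=j']$.

- If $d=2$ or $k\le n$, take $K=\lfloor k/2\rfloor$ and $Q=w$. The $\phi_j$ are the unit vectors and the $q_j$ are the input bits in $J_2$. They cost no gates.
- If $d\ge3$ and $k>n$, take $K=Q=\lfloor k/3\rfloor$. The $\phi_j$ are any distinct patterns, and $q_j=\mathbf 1[z_{J_2}=\phi_j]$. They cost $Q$ gates of depth one.

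**Step 3: table lookup.** Choose distinct patterns $\rho_1,\dots,\rho_K$ on $J_1$. For each $i,j$, choose $z^{ij}\in Z$ that restricts to $\rho_i$ on $J_1$ and to $\phi_j$ on $J_2$. For fixed $i$, consider the conditions
$$y\in Y,\qquad\sum_jq_j=1,\qquad z=\sum_jq_j\,z^{ij}.$$
They hold exactly when $(y,z)\in Y\times\{z^{i1},\dots,z^{iQ}\}$. By Lemma B.2 they are integer affine equations in the inputs and selectors. By (1), their indicator is a difference of two gates.

The $K$ solution sets are disjoint subsets of $U$. Summing their indicators gives a trigger made of $rKQ$ blocks. In the first case it uses $2K\le k$ gates and has depth one. In the second it uses $Q+2K\le k$ gates and has depth two. For $k=2$ we are in the first case with $K=1$, which gives the last assertion.

**Step 4: size.** In the first case, $KQ\ge(k/3)(\gamma n/40)$ and $\Lambda_d(k)\le2kn^2$. In the second, $k>n\ge30$, so $KQ\ge k^2/16$ and $\Lambda_d(k)\le2k^2n$. In both cases $KQ\ge\gamma\Lambda_d(k)/(240n)$. Finally, $r\ge t/(20\ell)\ge\gamma n/(20\ell)$, so $rKQ\ge\beta\Lambda_d(k)/\ell$. ∎

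### B.3 Two or more extra gates

*Proof of Theorem 4.2.* Let $S$ be a smallest $R$-certificate and write $|S|=2^n(1-2^{-\kappa})$. Since $R\ge1$, any one input can be omitted, so $\kappa\le n$. Put $\Lambda=\Lambda_d(k)\ge2n^2$, and take $n$ large enough that $\gamma n\ge30$ and $2\beta n^2>12$.

**Lower bound when $\kappa\ge1$.** Put $\ell=\lceil\kappa\rceil+2\le4\kappa$. If $\ell>n/10$, then $\kappa>n/40$. Otherwise apply Proposition B.1 with $t=n$ and $U=\mathcal X\setminus S$. Proposition 4.1 gives $\beta\Lambda/\ell\le2R$, so $\kappa\ge\beta\Lambda/(8R)$.

**Lower bound when $\kappa<1$.** Here $|S|<2^{n-1}$. Let $t\le n$ be the least integer with $t\ge\gamma n$ and $|S|\le2^{t-1}$. The set $U=\{\pi\in\{0,1\}^t:B_\pi\cap S=\varnothing\}$ has at least $2^{t-1}$ elements. Propositions B.1 and 4.1, with $\ell=3$, give
$$R\ge\frac{\beta\Lambda}6\,2^{n-t}.$$
If $t=\lceil\gamma n\rceil$, the right side exceeds $2^{(1-\gamma)n}$, contrary to the assumption on $R$. So minimality of $t$ gives $|S|>2^{t-2}$, and
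$$\kappa\ge1-2^{-\kappa}=\frac{|S|}{2^n}>\frac{\beta\Lambda}{24R}.$$
The lower bound therefore holds with $c=\beta/24$.

**Upper bound.** Put $\mu=3\Lambda_d(s+k)/R$. We show that $\kappa\le2\mu$, which is clear if $\mu>n$. Lemmas A.2 and B.1 give $2^{n-\kappa}\ge\lfloor2^{n-\mu}\rfloor$. If $1\le\mu\le n$, this is at least $2^{n-\mu-1}\ge2^{n-2\mu}$. If $\mu<1$, then
$$2^{n-\mu}-2^{n-2\mu}=2^{n-\mu}(1-2^{-\mu})\ge2^{n-2}\mu\ge1,$$
so again $\lfloor2^{n-\mu}\rfloor\ge2^{n-2\mu}$.

If $s=O(k)$, then $\Lambda_d(s+k)=O(\Lambda)$. The last claims follow because $1-2^{-\kappa}=\Theta(\min\{1,\kappa\})$. ∎

*Proof of Proposition 4.2.* Put $J=\lceil s_0/k\rceil\le s_0$ and $\mathcal H_j=\mathrm{TC}^0_{2,s_0+jk}$. Then $\log|\mathcal H_J|\le6Jkn^2$. By Lemma A.2, every $f_0\in\mathcal H_0$ has
$$\operatorname{cert}_{JR}(f_0,\mathcal H_J)\le2^n(1-2^{-6kn^2/R})+1.$$
Apply Lemma A.3(a), and note that $s_0+jk<2s_0$ for $j<J$. ∎

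### B.4 One extra gate

*Proof of Theorem 4.1(i).* Let $S$ be an $R$-certificate for $f$ in $\mathrm{TC}^0_{d,s+1,W'}$. Suppose $T$ is disjoint from $S$ and is recognized by one gate whose weights and threshold have magnitude at most $n^3$. The override in Appendix A.1 has $M\le(n+s)W+1\le W'$, so it stays in the class and gives $|T|\le2R$. We may assume that $|S|\le2^{n-2}$.

*Case 1: $|S|\ge2^{n/2}$.* Let $t$ be least with $|S|\le2^{t-2}$. Then $n/2\le t\le n$ and $|S|>2^{t-3}$. Let $U\subseteq\{0,1\}^t$ index the blocks that miss $S$. The $t$-cube has $t2^{t-1}$ edges, and at most $t2^{t-2}$ of them meet the complement of $U$. So some $u\in U$ has neighbors in $U$ along a set $I$ of at least $t/2$ directions. The condition
$$\sum_{i\in I}|x_i-u_i|+2\sum_{i\in[t]\setminus I}|x_i-u_i|\le1$$
is a single gate, and it accepts exactly the blocks of $u$ and these neighbors. Hence $2R\ge(n/4)2^{n-t}$, and $|S|>2^{t-3}\ge n2^n/(64R)$.

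*Case 2: $|S|<2^{n/2}$.* Let $t\ge0$ be least with $|S|\le2^tn/4$. As $n\ge8$, we have $t\le n/2$. Some block $B_\pi$ with $\pi\in\{0,1\}^t$ contains at most $n/4\le(n-t)/2$ examples.

Siegel's lemma [15] states that $a$ homogeneous linear equations in $b>a$ unknowns, with coefficients in $\{0,\pm1\}$, have a nonzero integer solution with entries of magnitude at most $b^{a/(b-a)}$. So there is a nonzero integer vector $w$ with $|w_i|\le n$ such that
$$G(x)=\sum_{i>t}w_i(2x_i-1)$$
vanishes on $S\cap B_\pi$.

For uniform $x\in B_\pi$, the integer $G(x)$ is symmetric about zero and vanishes with probability at most $1/2$. Hence $T=B_\pi\cap\{G\ge1\}$ has at least $2^{n-t-2}$ points. It misses $S$, and it is recognized by the gate
$$G(x)-n^2\sum_{i\le t}|x_i-\pi_i|\ge1.$$
Thus $R\ge2^{n-t-3}$. Since $R<2^{n-3}$, we have $t\ge1$, and minimality gives $|S|>2^tn/8\ge n2^n/(64R)$.

The upper bound follows from Lemma A.2 and $|\mathrm{TC}^0_{d,s+1,W'}|\le(2W'+1)^{(s+1)(n+s+1)}$. ∎

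*Proof of Theorem 4.1(ii).* Let $S$ be a smallest $R$-certificate in $\mathrm{TC}^0_{d+1,s+1}$, with $|S|=2^n(1-2^{-\kappa})$. Write the output gate as $f=\mathbf 1[L\ge0]$. The form $L$ takes at most $(n+s)W$ values. Put $\kappa'=\kappa+\log((n+s)W)\ge1$. For some integer $v$, the set $U=\{x\notin S:L(x)=v\}$ has at least $2^{n-\kappa'}$ points. It suffices to prove $\kappa'\ge c\min\{n,n^2/R\}$.

Put $\ell=\lceil\kappa'\rceil+2\le4\kappa'$. If $\ell>n/10$, we are done. Otherwise apply Proposition B.1 with $\gamma=1/2$, $t=n$, depth two and $k=2$. It gives an integer affine function $E$ whose zero set $T$ lies in $U$ and has at least $\beta n^2/(2\kappa')$ points.

Let $D=\max_x|E(x)|$, and define
$$L'=(2D+1)L+E+D,\qquad v'=(2D+1)v+D.$$
Since $0\le E+D\le2D$, we have $f=\mathbf 1[L'\ge0]$ and $T=\{L'=v'\}$. Set
$$g=\begin{cases}\mathbf 1\big[L'-v'\cdot\mathbf 1[L'\le v']\ge0\big],&v'<0,\\ \mathbf 1\big[L'-(v'+1)\cdot\mathbf 1[L'\ge v']\ge0\big],&v'\ge0.\end{cases}$$
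Checking the cases $L'<v'$, $L'=v'$ and $L'>v'$ shows that $g$ differs from $f$ exactly on $T$. The inner indicator is one new gate of depth at most $d$, so $g\in\mathrm{TC}^0_{d+1,s+1}$. Hence $R\ge|T|$, and $\kappa'\ge\beta n^2/(2R)$. ∎

## C Additional theory for Transformers

### C.1 Conventions and definitions

We recall the model of [1, Definition C.2].

**Arithmetic.** Parameters and activations lie in a finite set $D_p\subset\mathbb R$ of size $2^{O(p)}$ with largest magnitude $F$. For $p\ge p_0$ it contains $0,\pm\frac12,\pm1,\pm F$. Rounding is monotone and fixes $D_p$, so overflow saturates at $\pm F$. The construction in [1] relies on the same properties. The notation $[\cdot]_p$ means evaluation in an order fixed by the architecture, with rounding after each scalar operation. Normalization and attention averages are rounded once, at the end.

**Layers.** The state at position $i$ starts as $h_i=e(x_i,i)\in D_p^m$, where $m$ is the residual width and the table $e$ is a parameter. For a matrix $P$ with at least two rows, the view $\mathrm{PN}_P(h)$ is $[Ph]_p$ after centering and scaling to Euclidean norm one. Each head has its own $P$, and computes queries, keys and values as affine functions of its view. Its output at position $i$ is the average of the values at the positions $j$ that maximize the rounded inner product of query $i$ and key $j$. With $o_i$ the concatenated head outputs, a layer computes
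$$a_i=[h_i+W^Oo_i+b^O]_p,\qquad h_i\leftarrow\big[a_i+W_2\operatorname{ReLU}([W_1\mathrm{PN}_{P^{\rm ff}}(a_i)+b_1]_p)+b_2\big]_p.$$

**Readout.** After the last layer, the label is $1$ if $[\langle w,h_n\rangle+b]_p\ge0$, and $0$ otherwise. Parameters are *admissible* if every view is defined on every input. The class $\mathcal T_{\mathsf A}$ contains the functions computed by admissible parameters.

### C.2 One head and one coordinate suffice

*Proof of Theorem 4.3(i).* The new head has a four-dimensional view, scalar queries and keys, and four-dimensional values. In $\mathsf A^+$, each inherited expression is evaluated as before, and new terms are then added one at a time.

Fix $f\in\mathcal T_{\mathsf A}$ and $\pi\in\mathcal X$, and put $\sigma=1-f(\pi)$. We construct a member of $\mathcal T_{\mathsf A^+}$ that differs from $f$ only at $\pi$.

**Step 1: a state with label $\sigma$.** We need a network of architecture $\mathsf A$ that computes $f$, and a vector $a^*\in D_p^m$ on which its last feedforward block is defined and leads to the label $\sigma$.

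If $f$ is not constant, take any network for $f$. Let $a^*$ be its last-layer state $a_n$ on an input with label $\sigma$.

If $f\equiv1-\sigma$, set every embedding to the unit vector $e_1$, and let every projection send $h$ to $(\langle e_1,h\rangle,0,\dots,0)$. Set $w=(1-2\sigma)e_1$ and all other parameters to zero. The state is always $e_1$, so this network is admissible and computes $f$. Take $a^*=-e_1$.

**Step 2: the new coordinate.** Embed $c_i=1$ if $x_i=\pi_i$, and $c_i=-1$ otherwise. Give this coordinate weight zero in every inherited projection and in the readout, and let every update to it be zero. It then keeps its value through all layers and does not affect the inherited computation.

**Step 3: detecting $\pi$.** Let the new head project the state to $c_i(\frac12,\frac12,-\frac12,-\frac12)$, a vector that normalization leaves unchanged. Use query $1$, key $-c_i/2$, and four value coordinates each equal to $c_i/2+1/2$. These are affine in the first coordinate of the view and are computed exactly.

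If some position mismatches, the maximizers are the mismatching positions, whose values are $0$. Otherwise every value is $1$. At every position the head therefore outputs $(\tau,\tau,\tau,\tau)$, where $\tau=\mathbf 1[x=\pi]$.

**Step 4: overwriting the state.** For each original coordinate $j\le m$, give the four outputs the weights $F,F,-F,a_j^*$ in $W^O$, added in this order.

If $\tau=0$, all four terms vanish and the label is $f(x)$. If $\tau=1$, start from the inherited value, which lies in $[-F,F]$. The first addition makes it nonnegative, the second makes it $F$, the third makes it $0$, and the fourth makes it $a_j^*$. The last feedforward block thus receives $a^*$ at every position. It is defined there, and the label is $\sigma$.

The network is admissible and differs from $f$ exactly at $\pi$. Setting the new entries of $W^O$ to zero shows that $f\in\mathcal T_{\mathsf A^+}$. Since $\pi$ was arbitrary, every certificate equals $\mathcal X$. ∎

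### C.3 Both additions are necessary

*Proof of Theorem 4.3(ii).* Let $\mathsf A_0$ have one layer, one head and all dimensions bounded. It has $O(n)$ parameters, and its class is nonempty by Step 1 above. Put $\mathsf A_{j+1}=\mathsf A_j'$ for $j<n$. The residual width stays constant, so each step adds $O(1)$ parameters. Hence every $\mathsf A_j$ has $O(n)$ parameters, and $N=|\mathcal T_{\mathsf A_n}|\le2^{O(np)}$. Lemma A.3(b), with $J=n$, gives $j<n$ and $f\in\mathcal T_{\mathsf A_j}$ such that
$$\operatorname{cert}(f,\mathcal T_{\mathsf A_j'})\le n+2^{O(p)}\cdot O(np)=n^{O(1)}.\qquad∎$$

*Proof of Theorem 4.3(iii).* Fix a constant $v$. Let $\mathcal G$ be the union of $\mathcal T_{\mathsf A}$ over all one-layer, one-head architectures with value dimension $v$. A member of $\mathcal G$ is determined by three tables:

- the at most $4n$ attention scores between the two tokens at position $n$ and the $2n$ token–position pairs;
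- the $2n$ value vectors;
- the map $\{0,1\}\times D_p^v\to\{0,1\}$ that sends $(x_n,o_n)$ to the label.

Hence $\log|\mathcal G|\le O(np)+2|D_p|^v=n^{O(1)}$. By Lemma A.1, some $f\in\mathcal G$ has a certificate of polynomial size in $\mathcal G$. Let $\mathsf A$ be one of these architectures that computes $f$. Increasing its residual or feedforward widths keeps its class inside $\mathcal G$, so the certificate stays valid. ∎
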